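# A Dichotomy for SVM Coordinate Descent with Rational Kernels

Claude

*Autonomous unpublished manuscript*

This paper determines when a step of dual coordinate descent with a rational kernel can be made independent of the sample size. We prove that every function computed by a weighted transducer has one of two properties. Either it is an inner product of two sparse feature vectors computable in polynomial time, or counting orthogonal vectors reduces to summing its values. In the first case, a pass over $m$ strings of length $n$ costs $m\cdot\mathrm{poly}(n)$ operations. In the second, the Orthogonal Vectors conjecture rules out truly subquadratic algorithms for the gradient and for the optimal value of the SVM objective, even on strings of logarithmic length. The theorem allows ambiguity, negative weights, unbounded delay and $\epsilon$-cycles on either tape.

## 1. Introduction

Rational kernels [9] are the similarity measures between strings that weighted transducers compute. Allauzen, Cortes and Mohri [1] showed that dual coordinate descent for support vector machines (SVMs) [12] can be run with any positive definite rational kernel by storing the current hypothesis as a weighted automaton. The cost of a step depends on how that automaton is stored. With a union of automata, it grows with the sample size $m$. With a trie, it is proportional to the number of features of an example, which can be exponential in the string length $n$. With a minimal automaton, the cost of an update was left open. The underlying question is for which rational kernels *any* representation gives steps of cost $\mathrm{poly}(n)$.

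Fast methods are known for particular families, such as substring kernels [14, 17]. Conditional lower bounds in terms of $m$ are known for kernels on Euclidean space. Backurs, Indyk and Schmidt [4] treat SVMs with the Gaussian kernel, and Alman, Chu, Schild and Song [2] classify analytic radial kernels by the cost of matrix-vector multiplication. Alman and Li [3] give algorithms for sums over submatrices of Kronecker powers, which correspond to one-state letter-to-letter transducers. Lower bounds for sequence comparison such as [6] concern the dependence on $n$ for a single pair. To our knowledge, no classification of rational kernels was known.

This paper gives such a classification. Every rational kernel either has sparse features computable in polynomial time, or is as hard to sum as it is to count orthogonal vectors. The features need not be those of the given transducer, and they may differ for the two arguments. Under the Orthogonal Vectors conjecture, the exponent of $m$ in the cost of a gradient is therefore always 1 or 2. Moreover, whenever any method beats the exponent 2, the trie algorithm of [1] attains the exponent 1 after a change of features.

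Several ingredients of the proof have precedents. Tesson and Thérien [15] classify regular languages by embedding communication problems in their syntactic monoids. Interpolation and a block rank-one condition, of which (9) below is a matrix version, are central to the counting dichotomy of Bulatov and Grohe [7]. Matrices with that block structure are studied in [11]. Williams [19] obtains algorithms for orthogonal vectors by tensoring finite decompositions of the disjointness matrix. Lemma 3 adapts an elimination argument of Cohn [8], and Lemma 9 is modeled on the wave operators of scattering theory [13]. The new difficulty is that a transducer aligns two strings in many ways, with weights that may cancel. Concatenating pairs of strings therefore does not multiply matrices of any fixed size.

Section 2 fixes notation and Section 3 states the results. Section 4 reduces the problem to irreducible representations. Section 5 shows how to force alignments, and Section 6 completes the proof. Section 7 derives the consequences for SVMs and gives examples.

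## 2. Preliminaries

### 2.1. *Series and weighted automata*

Let $\Sigma$ be a finite alphabet, $\epsilon$ the empty string and $\mathbb F$ the field of algebraic numbers. Each algorithm below works in a fixed number field.

We write $\mathcal R=\mathbb F\langle\langle\Sigma\rangle\rangle$ for the ring of series under the concatenation product, and $\mathbb F\langle\Sigma\rangle$ for the *polynomials*, that is, the finite linear combinations of strings. For a matrix $Z$ over $\mathcal R$, the coefficient of $y$ is $Z[y]$. The *order* of $Z$ is the least $|y|$ with $Z[y]\ne0$. Quotients are defined by $(w^{-1}Z)[y]=Z[wy]$ and $(Zw^{-1})[y]=Z[yw]$.

A series is *effective* if a weighted automaton agreeing with it on all strings of length at most $n$ can be built in time $\mathrm{poly}(n)$. Effective series form a ring that contains the rational series and is closed under quotients. If a square matrix $J$ is effective and $J[\epsilon]=0$, then $(1+J)^{-1}$ is effective. Given automata, standard linear algebra finds in polynomial time the linear relations among their truncations, and the first string of nonzero weight in length-lexicographic order [5, 16].

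An *exponential polynomial* is a linear combination of functions $k\mapsto k^j\mu^k$ on $\mathbb Z$, with $j\ge0$ and $\mu\ne0$. Its *degree* is the largest $j$ that occurs. These functions form a ring, and one that vanishes for all large $k$ is zero. This gives the following principle.

**Extrapolation.** *If the entries of matrices $T_k$ are exponential polynomials in $k$, and $T_k$ lies in a Zariski-closed set for all large $k$, then it lies there for all $k\in\mathbb Z$.*

### 2.2. *Rational kernels*

A *rational kernel* is a function $K:\Sigma^*\times\Sigma^*\to\mathbb Q$ computed by a weighted transducer with rational weights and no cycle labeled $(\epsilon,\epsilon)$. The kernel is fixed, and all constants may depend on it.

A *representation* of dimension $d$ is an algebra morphism $M$ from $\mathbb F\langle\Sigma\rangle$ to the effective $d\times d$ matrices. Every rational kernel has the form
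$$K(x,y)=(\lambda M(x)\gamma)[y]\tag{1}$$
with $\lambda$ an effective row and $\gamma$ an effective column. Indeed, let $E_\epsilon$ and $E_a$ collect the weighted outputs of the transitions with input $\epsilon$ and $a$. Take $M(a)=(1-E_\epsilon)^{-1}E_a$, and absorb a last factor $(1-E_\epsilon)^{-1}$ into the final weights. We write $A(x)=M(x)[\epsilon]$, which is also a morphism.

## 3. Coordinate Descent and the Dichotomy

Let $K$ be positive definite symmetric (PDS). Given strings $x_1,\dots,x_m$ with labels $\sigma_i=\pm1$, the dual SVM problem without offset is
$$\min_{0\le\alpha\le C}\ \tfrac12\alpha^\top Q\alpha-\mathbf 1^\top\alpha,\qquad Q_{ij}=\sigma_i\sigma_jK(x_i,x_j).\tag{2}$$
A coordinate descent step consists of a *query*, which returns $(Q\alpha)_i$, and an *update*, which changes $\alpha_i$.

A function $f$ on pairs of strings is *sparse* if
$$f(x,y)=\langle\Phi_n(x),\Psi_n(y)\rangle\qquad\text{for }|x|,|y|\le n,$$
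where the finitely supported vectors $\Phi_n(x)$ and $\Psi_n(y)$ can be listed, as pairs of a binary key and a value, in time $\mathrm{poly}(n)$.

For $a,b\in\{0,1\}^n$, let $D_n(a,b)$ be 1 if $a^\top b=0$ and 0 otherwise. A finite family of functions is *hard* if, for every $\kappa>0$, there are identities
$$D_n(a,b)=\sum_{l=1}^{O(2^{\kappa n})}g_l(a)\,h_l(b)\,f_l\big(x_l(a),y_l(b)\big)\qquad(n\ge1)\tag{3}$$
with each $f_l$ in the family. The strings must have length $O(n)$. The choice of $f_l$, the strings and the scalars must be computable in time $\mathrm{poly}(n)$ from $l$ and the indicated argument. The constants may depend on $\kappa$.

Our main result is unconditional.

**Theorem 1.** *Every rational kernel is sparse or hard.*

The Orthogonal Vectors (OV) conjecture states that for every $\delta>0$ there is a $c$ such that no $O(m^{2-\delta})$-time algorithm finds an orthogonal pair between two lists of $m$ vectors in $\{0,1\}^{c\log m}$. It follows from the Strong Exponential Time Hypothesis [18]. We need only the weaker conjecture for counting the pairs.

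**Corollary 2.** *Let $K$ be a PDS rational kernel.*

*(i) If $K$ is sparse, each query and each update on strings of length at most $n$ takes $\mathrm{poly}(n)$ operations, independently of $m$.*

*(ii) If $K$ is not sparse and the OV conjecture holds, then for every $\delta\in(0,1)$ there is a $c$ such that none of the following takes time $O(m^{2-\delta})$ on $m$ strings of length at most $c\log m$:*

- *computing the gradient of (2) at a given point;*
- *serving $m$ updates and $m$ queries with any data structure, preprocessing included;*
- *computing the optimal value of (2) to within $m^{-c}$, with $C$ part of the input.*

## 4. Reduction to Irreducible Representations

Call a representation sparse if all entries of $(x,y)\mapsto M(x)[y]$ are sparse, and hard if they form a hard family. Sparsity is preserved by bounded products, by uniform sums of polynomially many terms, and by polynomial-time substitutions and rescalings in each argument separately.

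**Lemma 3.** *Let $\mathcal H$ be a set of effective rows of length $d$, and let $V=\{\eta\in\mathcal R^{d\times1}:\mathcal H\eta=0\}$.*

*(a) If $V=0$, there are finitely many $h_i\in\mathcal H$, strings $w_i$ and effective columns $c_i$ such that $\eta=\sum_ic_i\,w_i^{-1}(h_i\eta)$ for every $\eta\in\mathcal R^{d\times1}$.*

*(b) In general, there is an effective matrix $G$ with effective inverse such that $G^{-1}V$ consists of the columns whose first $r$ coordinates vanish, for some $r$.*

**Proof.** (a) The maps $\eta\mapsto(h\eta)[w]$ are finitely supported linear forms in the coefficients of $\eta$, and $\mathcal R^{d\times1}$ is the full dual of the space of such forms. Since $V=0$, these maps span that space. Hence $\eta[\epsilon]=\sum_ic'_i(h_i\eta)[w_i]$ for all $\eta$, with constant columns $c_i'$.

Apply this identity to $\eta y^{-1}$. It shows that, in the expansion of $\sum_ic_i'(h_i\eta)[w_iy]$, the terms where $h_i$ reads a prefix of $w_i$ add up to $\eta[y]$. Therefore
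$$\sum_ic_i'\,w_i^{-1}(h_i\eta)=(1+J)\eta,$$
where $J[\epsilon]=0$ and $J[y]=\sum_ic_i'h_i[w_iy]$ for $y\neq\epsilon$. Take $c_i=(1+J)^{-1}c_i'$.

(b) View $\mathcal H$ as a matrix with $d$ columns. Let $0\ne\eta\in V$, and let $w$ be a shortest string in its support. Then $\eta w^{-1}$ lies in $V$ and has an invertible coordinate, so one column of $\mathcal H$ is a right combination of the others. Remove such columns one at a time. After reordering, $\mathcal H=(\mathcal H',\mathcal H'B)$, where the $r$ columns of $\mathcal H'$ are independent. By (a), $B$ is effective. Take $G=\begin{pmatrix}1&-B\\0&1\end{pmatrix}$. □

Call $M$ *irreducible* if for every nonzero effective row $\xi$ and column $\eta$ some string $x$ has $\xi M(x)\eta\ne0$. Any two nonzero effective matrices $Z,Z'$ then satisfy $ZM(x)Z'\ne0$ for some $x$.

**Lemma 4.** *Let $f(x,y)=(\lambda M(x)\gamma)[y]$ with $\lambda,\gamma$ effective. Suppose that the rows $\lambda M(x)$ have no common nonzero right annihilator, and the columns $M(x)\gamma$ have no common nonzero left annihilator. If $f$ is sparse, so is $M$. If $M$ is hard, so is $f$. The hypothesis holds when $M$ is irreducible and $\lambda,\gamma\ne0$.*

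**Proof.** Apply Lemma 3(a) on the left and its mirror image on the right. Each entry of $M(x)[y]$ becomes a sum of $O(1+|y|^2)$ values $f(x_ixx'_j,\,w_iy'w'_j)$. Here $y'$ is a factor of $y$, and $x_i,x'_j,w_i,w'_j$ come from fixed finite lists. The coefficients are computable from $y$ in polynomial time. Both implications follow. The last statement follows from Lemma 3(b), since a nonzero annihilator contains a nonzero effective vector. □

**Lemma 5.** *If every irreducible representation is sparse or hard, then so is every rational kernel.*

**Proof.** Let $K\ne0$, and choose (1) with $d$ minimal. The annihilator of the rows $\lambda M(x)$ is invariant under $M$. If it were nonzero, Lemma 3(b) would allow its coordinates to be deleted. The same holds on the other side, so Lemma 4 applies.

If $\xi,\eta$ witness reducibility, the annihilator of the rows $\xi M(x)$ is invariant, nonzero and proper. By repeated use of Lemma 3(b), we may therefore take $M$ block triangular with irreducible diagonal blocks. If one block is hard, then $K$ is hard by Lemma 4.

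Otherwise, expand $M(x)$ according to the fewer than $d$ letters at which the block index changes, and split $y$ accordingly. This writes $K$ as a sum of polynomially many bounded products of sparse functions. □

## 5. Synchronization on Periodic Strings

This section surrounds the output string with a periodic string. It then constructs a fixed linear combination of separators across which values multiply.

### 5.1. *Operators*

An *operator* is a $\mathbb Z\times\mathbb Z$ matrix $Z$ with entries in $\mathbb F^{d\times d}$ such that $Z_{ij}=0$ whenever $j<i-c$, for some $c$. We then say that $Z$ has *lag* at most $c$. *Rows* $\varphi=(\varphi_i)$ have entries in $\mathbb F^{1\times d}$ and vanish for $i\ll0$. *Columns* $\psi=(\psi_i)$ have entries in $\mathbb F^{d\times1}$ and vanish for $i\gg0$. All products of these objects involve only finite sums. They are *effective* if the entries with indices in $[-n,n]$ are computable in time $\mathrm{poly}(n)$.

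Fix a string $v$ of length $\ell\ge1$. For a string $y$, let $\hat y=\cdots vv\,y\,vv\cdots$, with the positions between letters numbered so that $y$ occupies $[0,|y|]$. Let $\hat y(i,j)$ be the factor between positions $i$ and $j$. For $Z\in\mathcal R^{d\times d}$, define
$$T_y(Z)_{ij}=Z[\hat y(i,j)]\quad(i\le j),\qquad T_y(Z)_{ij}=0\quad(i>j).$$
The map $T_y$ is a morphism. For a polynomial $x$, abbreviate $T_y(M(x))$ to $T_y(x)$, and put
$$N(x,y)_{ij}=T_y(x)_{i,j+|y|},\qquad P_v=T_\epsilon .$$
Let $t$ be the shift given by $(\varphi t)_i=\varphi_{i-\ell}$. Then $N(x,v^ayv^b)=t^{-a}N(x,y)t^{-b}$.

The operators commuting with $t$ are the $d\ell\times d\ell$ matrices over $\mathbb F((t))$. Rows and columns are dual spaces over this field, under the pairing $\sum_j(\varphi t^{-j}\psi)t^j$. The matrix $P_v(Z)$ has entries in $\mathbb F[[t]]$. Modulo $t$, it is block triangular with $\ell$ diagonal blocks $Z[\epsilon]$.

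Eigenvalues of such matrices carry the $t$-adic valuation, and a *unit* eigenvalue is one of valuation zero. Effective Laurent series form a field. The spectral idempotents used below are obtained from effective matrices by linear algebra and Hensel lifting, so they are effective.

Let $I_v$ be the ideal of polynomials $p$ with $P_v(p)=0$.

**Lemma 6.** *If $M(I_v)=0$ for some $v$, then $M$ is sparse.*

**Proof.** For $|x|\le n$, the entries of $P_v(x)$ have degree at most $n$ in a fixed finite set of commuting elements. These matrices therefore span a space of dimension $\mathrm{poly}(n)$, and so do the $M(x)$.

Truncate all series at length $n$. Find a basis $M(x_1),\dots,M(x_r)$ of the truncated span in $n$ rounds, each extending the current strings by one letter and discarding dependent ones. The features of $x$ are the coordinates of $M(x)$ in this basis. Those of $y$ are the relevant entries of the $M(x_i)[y]$. □

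**Until the end of Section 6, $M$ is irreducible and $M(I_v)\ne0$ for every nonempty $v$.** In particular, nonzero effective $\xi,\eta$ always satisfy $\xi M(p)\eta\ne0$ for some $p\in I_v$.

### 5.2. *Choice of the period*

We use three classical facts [10].

- Generic $n\times n$ matrices generate a domain, which lies in a division ring of matrices over a rational function field (Amitsur).
- No nonzero noncommutative polynomial vanishes on matrices of all sizes.
- In characteristic zero, a non-unital algebra satisfying an identity $Z^d=0$ is nilpotent (Nagata and Higman).

**Lemma 7.** *Let $\mathcal J\subseteq\mathcal R^{d\times d}$ be a non-unital algebra with $\operatorname{tr}P_v(Z)=0$ for all $Z\in\mathcal J$ and all nonempty $v$. Then $\mathcal J$ is nilpotent.*

**Proof.** The coefficients of $t^0$ and $t^1$ in these traces show that $\operatorname{tr}Z[y]$ sums to zero over each class of cyclically conjugate strings. Substitute $\tau Y_a$ for each letter $a$, with $Y_a$ generic $n\times n$ matrices and $\tau$ a scalar variable. All positive powers of the image of $Z$ then have trace zero, so this image is nilpotent. It is a $d\times d$ matrix over a division ring of Laurent series in $\tau$, so its $d$th power vanishes. As $n$ is arbitrary, $Z^d=0$. The third fact concludes the proof. □

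**Lemma 8.** *There are strings $u,v$ satisfying one of the following conditions.*

*(I) $P_v(u)$ has a unit eigenvalue that is not in $\mathbb F$.*

*(II) $A(u)=0$ and $P_v(u)$ is not nilpotent.*

**Proof.** Suppose that some string $x$ has $A(x)=0\ne M(x)$. By irreducibility, the algebra $M(x\mathbb F\langle\Sigma\rangle)$ is not nilpotent. Lemma 7 gives $\operatorname{tr}P_v(xx')\ne0$ for some strings $x',v$, and (II) holds with $u=xx'$.

Now assume that $A(x)=0$ implies $M(x)=0$ for strings $x$, and that (I) fails. We derive a contradiction. Choose a string $w$ for which $A(w)$ has the least positive number $r$ of nonzero eigenvalues, counted with multiplicity. Write its characteristic polynomial as $\chi=\zeta^{d-r}\chi_1(\zeta)$, and choose polynomials
$$\pi_n\equiv1\pmod{\chi_1^n},\qquad\pi_n\equiv0\pmod{\zeta^{dn}}.$$
Since $\chi(M(w))^n$ has order at least $n$, the matrices $\pi_n(M(w))$ converge to an effective idempotent $E$. The idempotent $P_v(E)$ has rank $\ell r$, like its reduction modulo $t$. Also, $(1-E)M(w^{dn})$ has order at least $n$.

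Put $n'=\lfloor n/\ell\rfloor$. We claim that every string $x$ satisfies
$$\operatorname{tr}P_v(w^{dn}x)\equiv\ell\operatorname{tr}A(w^{dn}x)\pmod{t^{n'}}.\tag{4}$$
If $A(w^{dn}x)$ is nilpotent, so is $M(w^{dn}x)$, and both sides vanish. Otherwise $A(w^{dn}x)$, whose rank is at most $r$, has exactly $r$ nonzero eigenvalues. Since (I) fails, the unit eigenvalues of $P_v(w^{dn}x)$ are these constants, each repeated $\ell$ times. Modulo $t^{n'}$, this matrix agrees with one of rank at most $\ell r$, so its characteristic polynomial is divisible by $\zeta^{\ell(d-r)}$. The factor belonging to the other eigenvalues is thus congruent to $\zeta^{\ell(d-r)}$. This proves (4).

By linearity, $\operatorname{tr}P_v(w^{dn}p)\equiv0\pmod{t^{n'}}$ for all $p\in\ker A$. For every $n$, each element of the algebra generated by $EM(\ker A)$ agrees with some such $M(w^{dn}p)$ on strings shorter than $n$. By Lemma 7, this algebra is nilpotent. But $E\ne0$ and $M(\ker A)\supseteq M(I_v)\ne0$, so irreducibility gives nonzero products of every length. □

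### 5.3. *Locked pairs*

Fix $v$ and a polynomial $z$ such that $A(z)=0$ and $P=P_v(z)$ is not nilpotent. Each factor $z$ then reads at least one output letter. Let $e_0$ be the spectral idempotent of the nonzero eigenvalues of $P$. Let $P^{-k}$ be the inverse of $P^k$ on the range of $e_0$, extended by zero. Call $\varphi$ and $\psi$ *regular* if $\varphi=\varphi e_0$ and $\psi=e_0\psi$.

**Lemma 9.** *Let $\varphi,\psi$ be regular. Each coordinate of $\varphi P^{-k}T_y(z^k)$ and of $N(z^k,y)P^{-k}\psi$ is eventually constant in $k$. Denote the limits by $\varphi^y$ and $\psi^y$. For large $k$,*
$$\varphi P^{-k}N(z^kxz^k,y)P^{-k}\psi=\varphi^yT_y(x)\psi^y.\tag{5}$$

*(a) If $y$ begins with $v^a$, where $a\ge0$, then $\varphi^y_i=\varphi_i$ for $i\le a\ell$. If $y$ ends with $v^a$, then $\psi^y_{|y|+i}=\psi_i$ for $i\ge-a\ell$.*

*(b) Let $\varphi,\psi$ be nonzero, effective, and supported on $i\ge0$ and $i\le0$ respectively. Then the right side of (5) equals $(\xi M(x)\eta)[y]$ for fixed nonzero effective $\xi,\eta$.*

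**Proof.** We treat rows, the case of columns being symmetric. Consecutive terms differ by
$$\varphi P^{-k-1}\,(T_y(z)-P)\,T_y(z^k).$$
The columns of $T_y(z)-P$ vanish at positions up to $a\ell$, and $T_y(z^k)$ advances by at least $k$. The difference is thus supported beyond $a\ell+k$. This proves convergence and (a). The supports are uniformly bounded below, so (5) follows.

For (b), put $\xi[y]=\varphi^y_{|y|}$ and $\eta[y]=\psi^y_0$. The coordinate $\varphi^y_i$ depends only on the part of $\hat y$ before $i$, and it vanishes for $i<0$. Together with the symmetric facts for $\psi^y$, this gives the formula. On prefixes of $vv\cdots$, the series $\xi$ takes the values $\varphi_i$, so $\xi\ne0$.

For $|y|\le n$ we may use $k=n$. The row $\varphi P^{-n}$ is supported on $i\ge-cn\ell$ for a constant integer $c$. Up to length $n$, the series $\xi$ therefore equals $(v^{cn})^{-1}(\theta M(z^n))$, where $\theta[y']=(\varphi P^{-n})_{|y'|-cn\ell}$. An automaton for this truncation can be built in polynomial time. □

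Call a pair $(q,y)$ *locked* if $q\in z^kI_vz^k$ with $k=|y|+d\ell$. The next lemma says that $q$ must then be aligned with $y$.

**Lemma 10.** *If $(q,y)$ is locked, then $N(q,y)=e_0N(q,y)e_0$, and $N(q,y)_{ij}=0$ unless $i\le0\le j$. For locked pairs $(q_l,y_l)$, polynomials $x_l$ and integers $j_l$, the product*
$$P_v(x_0)N(q_1,y_1)P_v(x_1)t^{-j_1}N(q_2,y_2)\cdots N(q_r,y_r)P_v(x_r)$$
*equals $N(x_0q_1x_1\cdots q_rx_r,\ y_1v^{j_1}y_2\cdots y_r)$ if all $j_l\ge0$, and is zero otherwise.*

**Proof.** Write $q_l=z^{k_l}p_lz^{k_l}$. We use only that $p_l\in I_v$ and $k_l\ge|y_l|$. Let all $j_l\ge0$, and let $y_l$ occupy $[a_l,b_l]$ in the concatenation. Expand an entry of the last operator in the statement according to the intervals read by the factors.

In a nonzero term, $p_l$ cannot read a factor of $vv\cdots$. Its interval $[i,j]$ therefore *meets* some $y_{s(l)}$, in the sense that $i<b_{s(l)}$ and $j>a_{s(l)}$. The map $s$ is nondecreasing.

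Suppose that $s(l)>l$, with $l$ maximal. Then $s(l)=s(l+1)=l+1$. This is impossible, since at least $k_{l+1}\ge|y_{l+1}|$ letters separate the intervals of $p_l$ and $p_{l+1}$. Symmetrically, $s(l)<l$ is impossible.

So $p_l$ meets $y_l$, and the interval of $q_l$ contains $[a_l,b_l]$. Consequently, that interval extends only into the adjacent runs of $v$, and each $x_l$ reads inside a run. For $r=1$, this proves the support statement. By that statement, the terms just described are exactly the terms of the product. The support statement also makes the product vanish when some $j_l<0$.

Finally, the case $r=1$ extracts a factor $P^{d\ell}=P^{d\ell}e_0$ from each side of $N(q,y)$. □

Let $\mathcal N$ be the linear span of all nonempty products of *generators* $t^aN(q,y)t^b$, with $(q,y)$ locked and $a,b\in\mathbb Z$.

**Lemma 11.** *For every nonzero effective operator $\pi=e_0\pi e_0$, there are effective regular $\varphi,\psi$ with $\psi\varphi\in\mathcal N$ and $\varphi\pi\psi\ne0$.*

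**Proof.** We first show that nonzero effective regular $\varphi,\psi$ satisfy $\varphi G\psi\ne0$ for some generator $G$. After shifting them, Lemma 9(b) gives $p\in I_v$ and $y$ with
$$\varphi P^{-k}N(z^kpz^k,y)P^{-k}\psi\ne0$$
for all large $k$. On the range of $e_0$, the inverse $P^{-k}$ is a polynomial in $P$ over $\mathbb F((t))$. Expand it, noting that only finitely many powers of $t$ contribute. By Lemma 10, the powers of $P$ can be absorbed into the locked pair. Some resulting generator has the required property.

In particular, some product $GG'G$ of generators is nonzero. It has finite rank $r$, by the support statement of Lemma 10. Write it as $LR$, where $R$ consists of $r$ of its rows and the $r$ columns of $L$ are combinations of its columns. Then $R\mathcal NL$ is an algebra of $r\times r$ matrices, and it acts transitively on nonzero vectors by the first paragraph. By Burnside's theorem, it is the full matrix algebra. Hence $\mathcal N$ contains a rank-one operator $\psi_0\varphi_0$.

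Choose generators with $\pi G_1\psi_0\ne0$ and $\varphi_0G_2\pi G_1\psi_0\ne0$. Take $\psi=G_1\psi_0$ and $\varphi=\varphi_0G_2$. □

### 5.4. *From finite tables to hardness*

Fix nonzero $\varphi,\psi$ with $\psi\varphi\in\mathcal N$. A *$c$-table* is a finite matrix with entries
$$\theta_b\,\varphi\,t^{j_b}B_{ab}\,t^{j'_b}\psi,\qquad\theta_b\in\mathbb F,\quad j_b,j_b'\in\mathbb Z.$$
Here either all $B_{ab}=P_v(q_a)$, or all $B_{ab}=N(q_a,y_b)$ with $(q_a,y_b)$ locked. Each polynomial $q_a$ has at most $c$ terms, and string lengths are unrestricted.

Let $\mathcal T_c$ be the Zariski closure of the set of $c$-tables, taken in each size. It is stable under selecting and repeating rows and columns, and under scaling columns. Subtracting one row from all rows maps it into $\mathcal T_{2c}$.

**Lemma 12.** *If a single $\mathcal T_c$ contains $D_h$ for every $h$, then $M$ is hard.*

**Proof.** Fix $h$, and let $T$ range over the $c$-tables of size $2^h\times2^h$. A linear form in $T^{\otimes s}$ is a polynomial in $T$. If it vanishes on all tables, it vanishes at $D_h$. Thus $D_{hs}=D_h^{\otimes s}$ lies in the span of the $T^{\otimes s}$. This span has dimension at most $(s+1)^{4^h}$. Fix $s$ so that this is at most $2^s$.

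Pad $n$ to a multiple of $hs$, and put $r=n/h$. By tensoring, $D_n$ is a combination of at most $2^r$ products $T^1\otimes\dots\otimes T^r$ of tables from a fixed finite list.

Write $T^l_{a_lb_l}=\varphi G_l\psi$ as in the definition of a table, and let $F=\psi\varphi$. Then
$$FG_1FG_2\cdots G_rF=\Big(\prod_lT^l_{a_lb_l}\Big)F.$$
Read this identity at a fixed nonzero entry of $F$. Expand each $F$ into generators, apply Lemma 10, and expand the input polynomials into strings. We obtain at most $c_1^{r+1}$ terms, where $c_1$ depends on $c$ and $F$ but not on $h$.

In each term, the input string depends only on the $a_l$. The output string, and whether a negative shift annihilates the term, depend only on the $b_l$. Both strings have length $O(n)$. This is an identity (3) with $O((2c_1)^{n/h})$ terms, and $h$ is arbitrary. □

## 6. Proof of the Dichotomy

We now treat the two cases of Lemma 8.

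### 6.1. *A non-constant unit eigenvalue*

**Lemma 13.** *In case (I), $M$ is hard.*

**Proof.** Replace $u$ by a power so that the nonzero eigenvalues of $A(u)$ generate a torsion-free group $\Gamma$. Let $\chi$ be the characteristic polynomial of $A(u)$. Put $z=\chi(u)$ and $B=P_v(u)$, so that $A(z)=0$ and $P=\chi(B)$. Let $e_1$ be the idempotent of the unit eigenvalues of $B$. By (I), $P$ is not nilpotent and $\pi=e_0e_1\ne0$. Take $\varphi,\psi$ from Lemma 11, and put
$$f_j(i)=\varphi(B\pi)^it^{-j}\psi\qquad(i,j\in\mathbb Z),$$
with powers taken on the range of $\pi$.

Since $B^i(1-e_1)\to0$ in the $t$-adic topology, $f_j(i)=\varphi P_v(u^i)t^{-j}\psi$ for large $i$. Since $\chi(B)^k\to0$, each $f_j$ is an exponential polynomial whose bases are roots of $\chi$.

The degrees of the $f_j$ are unbounded. Otherwise, for some $k_0$, we would have $\varphi P^k\pi t^{-j}\psi=0$ for all $j$ and all $k\ge k_0$. But $\pi$ is an $\mathbb F((t))$-combination of these $P^k\pi$, so $\varphi\pi\psi$ would vanish.

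Let $\Theta$ be a nonconstant polynomial on $r\times r$ matrices. Choose $j_1,\dots,j_r$ with $\deg f_{j_1}\ge1$ and $\deg f_{j_{b+1}}>\deg\Theta\cdot\deg f_{j_b}$. Substitute $f_{j_b}(i_a)$ for the entry $(a,b)$. The result lies in the ring of polynomials in $i_1,\dots,i_r$ over the group algebra of $\Gamma^r$, which is a domain. Distinct monomials of $\Theta$ give distinct vectors of degrees in $i_1,\dots,i_r$, and the lexicographically largest cannot cancel. The result is therefore nonzero at some point with all $i_a$ large.

So no nonzero polynomial vanishes on all 1-tables, and $\mathcal T_1$ contains every matrix. Lemma 12 applies. □

### 6.2. *Concatenation at large distance*

Assume case (II), and take $z=u$. After replacing $u$ by a power, the least valuation $\rho$ of an eigenvalue of $P$ is a positive integer. Let $S=t^{-\rho}P$, and let $e=ee_0$ be the idempotent of its unit eigenvalues. For $k\in\mathbb Z$, let $S_k$ be the $k$th power of $S$ on the range of $e$, so that $S_0=e$.

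The ring $\mathbb F[[t]][S]$ is a finitely generated $\mathbb F[[t]]$-module containing every $S_k$. Its elements thus have uniformly bounded lag. Its reductions modulo powers of $t$ are finite-dimensional, so each entry of the operator $S_k$ is an exponential polynomial in $k$.

For families of uniformly bounded lag, write $Z\sim Z'$ if each fixed entry of $Z-Z'$ vanishes once all parameters are large. This relation is preserved by multiplication by such families. For example, $S^k\sim S_k$.

Using Lemma 9, define entrywise
$$\Omega(x,y)=\lim_k\,eP^{-k}N(u^kxu^k,y)P^{-k}e=\lim_k\,S_{-k}N(u^kxu^k,v^{\rho k}yv^{\rho k})S_{-k}.$$
For fixed $x,y$, the proof of that lemma shows that the entry $(i,j)$ is reached at $k=O(1+|i|+|j|)$. So $\Omega(x,y)$ is effective. The definition gives
$$\Omega(u^axu^b,v^{a'}yv^{b'})=P^at^{-a'}\,\Omega(x,y)\,P^bt^{-b'},\qquad\Omega(x,\epsilon)=eP_v(x)e.\tag{6}$$

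**Lemma 14.** *Fix polynomials $x_l$, strings $y_l$ and integers $j_l$. For $k_l\ge0$ with $\rho k_l\ge j_l$, let*
$$X=u^{k_0}x_1u^{k_1}\cdots x_ru^{k_r},\qquad Y=v^{\rho k_0-j_0}y_1v^{\rho k_1-j_1}\cdots y_rv^{\rho k_r-j_r}.$$
*The lags of $N(X,Y)$ and $\Omega(X,Y)$ are bounded independently of the $k_l$. With $B_l=S_{k_l}t^{j_l}$,*
$$N(X,Y)\sim\Omega(X,Y)\sim B_0\,\Omega(x_1,y_1)\,B_1\cdots\Omega(x_r,y_r)\,B_r.$$

**Proof.** Expand $T_Y(X)$ over the intervals read by its factors. Each $u$ reads at least one letter, so only boundedly many of them read an interval that touches the closed interval of some $y_l$. Group the terms according to which factors these are, their intervals, and the intervals of the $x_l$.

The other factors form boundedly many stretches $u^a$, each read inside one run of $v$. Summing over the positions within a stretch gives an entry of $P^a=t^{\rho a}S^a$, which advances by at least $\rho a\ell-O(1)$. Hence $T_Y(X)$ advances by at least $|Y|-O(1)$. This bounds the lag of $N(X,Y)$, and that of $\Omega(X,Y)$ follows from its definition.

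Now cut $X=X'X''$ and $Y=Y'Y''$ inside their $l$th runs, after $k=\lfloor k_l/2\rfloor$ copies of $u$ and of $v^\rho$ respectively. By the same argument, $T_Y(X')$ and $T_Y(X'')$ advance by at least $|Y'|-O(1)$ and $|Y''|-O(1)$. In a fixed entry of $N(X,Y)$, the position between $X'$ and $X''$ is therefore within bounded distance of $|Y'|$. For large $k_l$ it lies inside the run, so
$$N(X,Y)\sim N(X',Y')N(X'',Y'').$$

Cutting the two outer runs and using $S^k\sim S_k$ gives $N(X,Y)\sim eN(X,Y)e$. An entry of $\Omega(X,Y)$ is $\varphi^YT_Y(X)\psi^Y$, for a row $\varphi$ and a column $\psi$ of $e$. By the lag bound, it involves $\varphi^Y$ only near $0$ and $\psi^Y$ only near $|Y|$. Lemma 9(a) then gives $\Omega(X,Y)\sim eN(X,Y)e$.

For $r=1$, the last relation of the lemma is (6). For larger $r$, cut every inner run. □

Take $r=2$ and cancel the outer factors using (6). As $k\to\infty$,
$$\Omega(xu^kx',\,yv^{\rho k-j}y')\sim\Omega(x,y)\,S_kt^j\,\Omega(x',y').\tag{7}$$
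Put $U_x=\Omega(x,\epsilon)$ and $V_y=\Omega(\epsilon,y)$. By (6), $U_x$ commutes with $t$ and $V_y$ commutes with $P$. Apply (7) to the pairs $(\epsilon,y)$ and $(x,\epsilon)$ in both orders, and cancel $S_k$. We obtain
$$t^{\rho k}\big(\Omega(x,y)-V_yU_x\big)t^{-\rho k}\sim0,\qquad t^{-\rho k}\big(\Omega(x,y)-U_xV_y\big)t^{\rho k}\sim0.\tag{8}$$
Thus, far enough along each diagonal, $\Omega(x,y)$ agrees with $V_yU_x$ in one direction and with $U_xV_y$ in the other.

Let $\mathcal S$ be the monoid, with identity $e$, generated by the $t^j\Omega(x,y)$ for strings $x,y$ and $j\in\mathbb Z$. Lemma 9(b) and irreducibility give the following property.

**(T)** *Nonzero effective $\varphi'=\varphi'e$ and $\psi'=e\psi'$ satisfy $\varphi'G\psi'\ne0$ for some $G\in\mathcal S$.*

Fix $\varphi,\psi$ by Lemma 11 with $\pi=e$. The operator $e\psi\varphi e$ lies in the linear span of $\mathcal S$. Indeed, by Lemma 10, a nonzero product of generators is $t^aN(X,Y)t^b$ with $N(u^kXu^k,Y)=P^kN(X,Y)P^k$, and so $eN(X,Y)e=\Omega(X,Y)$.

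By Lemma 9(b), we can also fix a nonzero row
$$\varphi_1=\varphi t^{j}\Omega(p,y_0),\qquad p\in I_v.$$
Let $c$ be the number of terms of $p$.

An *array* is a finite family $\mathbf G=(G_{ab})$ of operators, and arrays are multiplied entrywise. *Basic* arrays have the form $G_{ab}=t^{j_b}\Omega(x_a,y_b)$ with strings $x_a,y_b$. Let $\mathcal A$ be the smallest class that contains them and is closed under:

- selection and repetition of rows and columns;
- products;
- passage from $\mathbf G$ to any member of a sequence $(\mathbf G^{(k)})_{k\in\mathbb Z}$ of uniformly bounded lag, whose entries are exponential polynomials in $k$, and which satisfies $\mathbf G^k\sim\mathbf G^{(k)}$.

**Lemma 15.** *For every $\mathbf G\in\mathcal A$, the matrix $(\varphi_1G_{ab}\psi)$ lies in $\mathcal T_c$.*

**Proof.** First consider a matrix $(\varphi t^j\Omega(px_a,y_b)\psi)$. For large $k$, the pairs $(u^kpx_au^k,y_b)$ are locked, and their polynomials have $c$ terms because $u$ is a string. By Lemma 14, the matrix $(\varphi t^jS_k\Omega(px_a,y_b)S_k\psi)$ is then a $c$-table for all large $k$. Extrapolate to $k=0$.

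Next, insert a product of basic arrays before $\psi$, and use induction on their number. Place $S_k$ before the last one. For large $k$, relation (7) merges the last two factors, so the matrix lies in $\mathcal T_c$. Extrapolate to $k=0$ again.

Finally, use induction on the nesting depth of the third rule. In a product, replace each factor $\mathbf G^{(k_0)}$ of greatest depth by $\mathbf G^{(k_0+k)}$. For large $k$, the scalar matrix is unchanged when this factor is replaced by $\mathbf G^{k_0+k}$, so it lies in $\mathcal T_c$. Extrapolate once more. □

### 6.3. *Reduction to finite dimension*

**Lemma 16.** *If $M$ is not hard, then $\mathcal A$ contains, as a $1\times1$ array, a nonzero effective operator $F=eFe$ of finite rank.*

**Proof.** Among the nonzero products of operators $U_x$ with $x$ a string, choose $H$ of least rank over $\mathbb F((t))$. By Lemma 9(b), $H\Omega(p',y)H\ne0$ for some $p'\in I_v$ and some $y$, whereas $U_{p'}=0$. By linearity, some string $x$ satisfies
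$$\Delta=H\big(\Omega(x,y)-V_yU_x\big)H\ne0.$$

*Step 1: $HU_xH=0$.* Suppose otherwise. For $a\in\{0,1\}^r$ and $1\le b\le r$, define
$$G_{ab}=Hg_1Hg_2\cdots g_rH,\qquad g_l=\Omega(x^{a_l},y^{[l=b]})\,\Omega(x^{1-a_l},\epsilon),$$
where $[l=b]$ is 1 if $l=b$ and 0 otherwise. This array lies in $\mathcal A$, and $g_l=U_x$ for $l\ne b$. Hence
$$G_{ab}-G_{0b}=a_b\Delta_b,\qquad\Delta_b=(HU_x)^{b-1}\Delta(U_xH)^{r-b}.$$
By minimality, $HU_xH$ has the same rank as $H$, so $H$ is both a left and a right multiple of it. The outer factors of $\Delta_b$ can therefore be cancelled, and $\Delta_b\ne0$.

The rows $\varphi_1G$ with $G\in\mathcal S$ span the row space of $e$ over $\mathbb F((t))$. Otherwise, linear algebra over effective Laurent series would give a column contradicting (T). The same holds for the columns $G\psi$. Fix spanning families $\varphi_1G_i$ and $G'_i\psi$, with $1\le i\le s$, independently of $r$.

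For each $b$, some number $\varphi_1G_it^{j_b}\Delta_bt^{j'_b}G'_{i'}\psi$ is nonzero. At least $r/s^2$ values of $b$ share the same pair $(i,i')$. Restrict to these columns, apply Lemma 15, subtract the row $a=0$ and rescale the columns. This places the matrix with entries $a_b$ in $\mathcal T_{2c}$. Its rows include all binary vectors of the corresponding length. As $r$ is arbitrary, Lemma 12 makes $M$ hard, a contradiction.

*Step 2: $HV_yU_xH=HU_xV_yH=0$.* Write $HU_xH$ as a product of operators $U_{x'}$, and insert $V_y$ at some place. At the right end, the result is zero by Step 1. If it is nonzero elsewhere, there are two adjacent places with
$$Z=GV_yU_{x'}G'\ne0=GU_{x'}V_yG',\qquad G,G'\in\mathcal S.$$
For $a,b\in\{0,1\}$, we then have
$$G\,V_{y^{1-b}}\,U_{(x')^a}\,V_{y^b}\,U_{(x')^{1-a}}\,G'=D_1(a,b)\,Z.$$
By (T), for every $h$ some $\varphi_1G_0ZG_1\cdots ZG_h\psi$ with $G_i\in\mathcal S$ is nonzero. Lemma 15 gives $D_h\in\mathcal T_c$, again a contradiction.

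*Step 3: construction of $F$.* By Step 2, $\Delta=H\Omega(x,y)H$ belongs to $\mathcal S$. By (8) and Step 2, each of its diagonals has finite support. The same holds for $\Delta G$, for every operator $G$, so the sum $\operatorname{Tr}(\Delta G)$ of its diagonal entries is defined. By (T), some $G_1,G_2\in\mathcal S$ satisfy
$$\operatorname{Tr}(\Delta G_1e\psi\varphi eG_2)=\varphi G_2\Delta G_1\psi\ne0.$$
Since $e\psi\varphi e$ lies in the span of $\mathcal S$, some $Z=\Delta G\in\mathcal S$ has nonzero trace.

Only finitely many entries $Z_{ij}$ with $j\le i$ are nonzero. So $Z$ is block upper triangular, with one finite central block and all other diagonal blocks zero. The central block is not nilpotent.

On each interval $[-n,n]$ containing that block, take the $k$th power of the invertible part in the Fitting decomposition of $Z$, for $k\in\mathbb Z$. By triangularity, these finite matrices are compatible as $n$ grows. They define operators $Z^{(k)}$ of uniformly bounded lag, whose entries are exponential polynomials, and $Z^k\sim Z^{(k)}$.

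Thus $F=Z^{(0)}$ lies in $\mathcal A$ and is effective. Its rank is the number of nonzero eigenvalues of the central block. Extrapolating $Z^k=eZ^ke$ gives $F=eFe$. □

**Lemma 17.** *In case (II), if $M$ is not hard, then it is sparse.*

**Proof.** In the monoid generated by $\mathcal S$ and $F$, choose a nonzero operator of least rank $r$. Factor it as $LR$, as in Lemma 11. Choose $j$ so that $Rt^j$ is supported on $i\ge0$ and $t^jL$ on $i\le0$, and define the $r\times r$ matrix
$$g(x,y)=Rt^j\,\Omega(x,y)\,t^jL.$$
The operator $Lg(x,y)R$ belongs to the monoid, so $g(x,y)$ is zero or invertible. By Lemma 9(b), each entry of $g$ is $(\xi M(x)\eta)[y]$ for nonzero effective $\xi,\eta$.

We claim that
$$g(x_1,y_1)=g(x_1,y_0)\,g(x_0,y_0)^{-1}g(x_0,y_1)\tag{9}$$
whenever the three values on the right are nonzero.

Call a family of matrices $(g_{ab})$ *realizable* if $G_{ab}L=Lg_{ab}$ for some $\mathbf G\in\mathcal A$. Products of realizable families are realizable. The family $g_{ab}=g(x_a,y_b)$ is realized by $G_{ab}=LR_{ab}$, where $R_{ab}=Rt^j\Omega(x_a,y_b)t^j$. When all its members are invertible, the formula $G_{ab}^k=Lg_{ab}^{k-1}R_{ab}$ extends to all $k\in\mathbb Z$, and $k=-1$ realizes the inverses. Hence
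$$g_{a0}^{-1}\,g_{ab}\,g_{0b}^{-1}\,g_{00}\qquad(a,b\in\{0,1\})$$
is realizable. It is the identity except at $(1,1)$. If (9) fails, its value there is some $J\ne1$.

Multiply $s$ copies of this family, the $l$th indexed by $(a_l,[l=b])$. This realizes $J^{a_b}$ for $a\in\{0,1\}^s$ and $1\le b\le s$. By (T), some $\varphi_1GL(J-1)RG'\psi$ is nonzero. Apply Lemma 15 and subtract the row $a=0$. The matrix with entries $a_b$ then lies in $\mathcal T_{2c}$ for every $s$, so $M$ is hard. This contradiction proves (9).

By (9), the support of $g$ on strings of length at most $n$ is a disjoint union of complete bipartite graphs. In each of them, let $x_0$ and $y_0$ be the first strings on the two sides. They can be computed in polynomial time from any vertex, by taking a first neighbor twice. Indeed, for fixed $x$, each entry of $g$ is computed up to length $n$ by an automaton of size $\mathrm{poly}(n)$ reading $y$. For fixed $y$, it is computed by an automaton with $d(|y|+1)$ states reading $x$.

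For $1\le i\le r$, place at the key $(y_0,i)$ the features
$$g(x,y_0)_{1i}\quad\text{for }x,\qquad\big(g(x_0,y_0)^{-1}g(x_0,y)\big)_{i1}\quad\text{for }y.$$
Isolated vertices receive the zero vector. By (9), the inner product is $g(x,y)_{11}$. This function is sparse, and so is $M$ by Lemma 4. □

**Proof of Theorem 1.** By Lemma 5, it suffices to treat an irreducible representation $M$. If $M(I_v)=0$ for some $v$, it is sparse by Lemma 6. Otherwise Lemma 8 applies. In case (I), $M$ is hard by Lemma 13. In case (II), it is sparse or hard by Lemma 17. □

## 7. Implementation and Analysis

### 7.1. *Cost of coordinate descent*

**Proof of Corollary 2.** (i) Store $\sum_j\alpha_j\sigma_j\Psi_n(x_j)$ in a trie indexed by the keys. A query looks up the keys of $\Phi_n(x_i)$. An update changes the values at the keys of $\Psi_n(x_i)$. Each takes $\mathrm{poly}(n)$ operations.

(ii) By Theorem 1, $K$ is hard. Take two lists of $m$ vectors of dimension $n=c'\log m$, and use (3) with $\kappa=\delta/(2c')$. The number of orthogonal pairs is the sum of (3) over the two lists.

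This number is an integer, so the real and imaginary parts of the scalars may be rounded to $\mathrm{poly}(n)$ bits. Split them by sign and binary digit. The count reduces to $m^{\delta/2}\,\mathrm{polylog}(m)$ sums
$$\sum_{x\in X,\ y\in Y}K(x,y),\tag{10}$$
where $X,Y$ are multisets of at most $m$ strings of length $O(\log m)$. Sums with $|X|+|Y|\le\sqrt m$ are evaluated directly.

For the others, form the sample $X\sqcup Y$ twice: once with all labels positive, and once with the labels of $Y$ negative. The two values of $\mathbf 1^\top Q\mathbf 1$ differ by four times (10). Each can be read from a gradient, or from one update and one query per example.

Each can also be read from the optimal value. On these strings, the kernel values have magnitude $m^{O(1)}$ and a common denominator $m^{O(1)}$. For a sufficiently small $C=m^{-O(1)}$, all coordinates of the gradient are negative throughout the box. The optimum is then attained at $\alpha=C\mathbf 1$ and equals
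$$\tfrac12C^2\,\mathbf 1^\top Q\mathbf 1-C(|X|+|Y|).$$
An inverse-polynomial approximation of it determines $\mathbf 1^\top Q\mathbf 1$.

If one of the three tasks took time $O(m^{2-\delta})$ for each $c$, we could count orthogonal pairs in time $m^{2-\delta/2}\,\mathrm{polylog}(m)$ for every $c'$. □

The algorithm in (i) produces the exact iterates of coordinate descent, so convergence guarantees for that method apply unchanged. Part (ii) covers every representation of the hypothesis. In particular, under the conjecture, no update algorithm for the minimal automata of [1] can make both updates and queries polynomial in $n$ for a kernel that is not sparse.

### 7.2. *Examples*

Sparsity is a property of the kernel and not of its transducer. For binary strings of equal length, let $K(x,y)$ be the smaller of the two integers they encode, and let $K$ vanish otherwise. This kernel is $\mathbf T\circ\mathbf T^{-1}$, where $\mathbf T$ maps a string to all smaller strings of the same length. An example can have $2^n-1$ such features. Yet splitting at the first bit where $x$ and $y$ differ gives $O(n)$ features on each side.

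The all-subsequences kernel counts the pairs of occurrences of a common subsequence, of any length. Write $\Sigma^*$ also for the sum of all strings. The kernel is $(M(x)\Sigma^*)[y]$ with $M(a)=1+\Sigma^*a$. This representation has dimension one and is irreducible. It is injective, since $M(a-1)$ equals $a$ plus terms of higher order. For $|\Sigma|\ge2$, the dimension count of Lemma 6 gives $I_v\ne0$, and hence $M(I_v)\neq0$. With $u=v=a$, we have $P_v(u)=1/(1-t)$, which is case (I). By Lemmas 13 and 4, the kernel is hard, already on a binary alphabet.

## 8. Conclusion

Every rational kernel either has efficiently computable sparse features or is at least as hard to sum as counting orthogonal vectors. Under the OV conjecture, the first case is exactly the one in which coordinate descent steps can be made independent of the sample size.

The classification concerns exact or high-accuracy computation. It does not bound the number of passes, and it does not exclude fast coarse approximations for hard kernels. The degree of the polynomial in $n$ depends on the kernel. The proof also gives no procedure for deciding which case a given transducer falls into, and we leave that question open.
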